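# A sharp integral test for the convergence rate of the Sinkhorn algorithm at bounded depth and radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang proved that the $\ell_1$ marginal error $E_k$ of the Sinkhorn algorithm is $O(1/k)$ on every finite asymptotically scalable problem, removing a logarithm from an earlier bound. We determine how much of this gain is independent of the dimension. For problems of Dulmage–Mendelsohn depth at most $\ell\ge1$ and radius at most $R$ (a bound on the potentials that scale the diagonal blocks), we show that $\sum_k kE_k^2/(R+\ell+\ell\log k)^2$ is bounded by a universal constant. Conversely, every non-increasing sequence obeying this bound is, up to a universal factor, a lower bound on the error of some finite problem in the class, from iteration $\mathrm{poly}(\ell+R)$ to any prescribed horizon. For $\ell=1$ and $R=0$, zero-one matrices with uniform marginals suffice. For countable problems of finite depth and radius this gives an exact test for the possible rates. In particular $E_k=o(\log k/k)$ always holds, no fixed smaller order does, and $E_k$ can exceed $(\log k)^{1/2-o(1)}/k$ for all large $k$.

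## 1 Introduction

Let $\mu,\nu$ be positive probability vectors on index sets $I,J$, which are finite or countable. Let $K$ be a summable nonnegative $I\times J$ matrix with no zero row or column. In entropic optimal transport with cost $C_{ij}\in\mathbb R\cup\{+\infty\}$ and regularization $\tau>0$, one has $K_{ij}=e^{-C_{ij}/\tau}\mu_i\nu_j$. We call $(K,\mu,\nu)$ a *problem*.

Write $X_\sharp\pi$ and $Y_\sharp\pi$ for the row and column sums of a matrix $\pi$. The Sinkhorn algorithm starts from $\pi^0\propto K$ and sets
$$
\pi^{k+1}_{ij}=\frac{\mu_i}{(X_\sharp\pi^k)_i}\,\pi^k_{ij}\quad(k\text{ even}),\qquad
\pi^{k+1}_{ij}=\frac{\nu_j}{(Y_\sharp\pi^k)_j}\,\pi^k_{ij}\quad(k\text{ odd}).
$$
We study the marginal error
$$
E_k=\|X_\sharp\pi^k-\mu\|_1+\|Y_\sharp\pi^k-\nu\|_1 .
$$

A finite problem is *asymptotically scalable* if some coupling of $\mu$ and $\nu$ is supported in the support of $K$. The iterates then converge to the optimal plan $\pi^*$. Its support $\mathcal S$ may be smaller than that of $K$, in which case the dual problem has no solution. The Dulmage–Mendelsohn (DM) decomposition puts $K$ in block triangular form, with $\pi^*$ carried by the diagonal blocks. The next definition records two features of this form without referring to the dimension.

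**Definition 1.1.** Let $\ell\ge1$ be an integer (the *depth*) and $R\ge0$ (the *radius*). A problem has *type $(\ell,R)$* if there are a level map $p:I\sqcup J\to\{0,\dots,\ell\}$ and vectors $f^*,g^*$ with $\|g^*\|_\infty\le R$ such that
$$
e^{f_i^*+g_j^*}K_{ij}=\pi^*_{ij}+W_{ij},
$$
where

- $\pi^*$ is a coupling of $\mu$ and $\nu$ supported in $\{p(i)=p(j)\}$;
- $W\ge0$ is supported in $\{p(i)<p(j)\}$, with $X_\sharp W\le\mu$ and $Y_\sharp W\le\nu$.

For such a problem we put
$$
L_k=R+\ell\,(1+\log k),\qquad V_k=H(\pi^*|\pi^k),
$$
where $H$ denotes relative entropy.

Every finite asymptotically scalable problem has a type, with $\ell$ the length of the longest path between DM components, or $1$ if that length is zero (Lemma 2.2). Type $(1,0)$ is the simplest case: there are two levels, and the diagonal blocks need only a row normalization.

**State of the art and contributions.** Léger [Lég21] proved the dimension-free bound $E_k=O(1/\sqrt k)$. The rate $O(1/k)$ is known for positive matrices [DGK18], and on general spaces under assumptions on the cost [GN25]. For exactly scalable doubly stochastic problems, He [He26] gives a global linear rate in terms of the spectral gap of $\pi^*$.

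When $\mathcal S$ is smaller than the support of $K$, a finite problem has $E_k=\Omega(1/k)$ [QGGU25]; see [Sou91] for an early example. The $\ell_1$ lower bounds of [He25] also correspond to order $1/k$ once the total mass is normalized to one. In the other direction, Wang [Wan26a] proved $E_k=O(\log k/k)$. That argument gives $E_k=O(L_k/k)$, with a universal constant, for problems of type $(\ell,R)$.

Wang [Wan26b] then removed the logarithm through a local analysis, whose constant is
$$
\frac\ell2+(\ell+1)\,\mathrm{diam}(\mathcal S)\,\log\frac{2}{\pi^*_{\min}} .
$$
Here $\mathrm{diam}(\mathcal S)$ is the largest diameter of a connected component of $\mathcal S$, and $\pi^*_{\min}$ is the smallest positive entry of $\pi^*$. For finite problems with two connected diagonal blocks, Holmes [Hol26] showed further that $\lim kE_k$ depends only on the masses of the blocks.

The factor $\log(2/\pi^*_{\min})$ grows with the dimension. So these results leave open whether the logarithm has disappeared or has moved into the constant. We answer this by characterizing the error curves that are possible at a given type. The first result strengthens the bound $O(L_k/k)$.

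**Theorem 1.2.** *Every finite or countable problem of type $(\ell,R)$ satisfies*
$$
\sum_{k\ge1}\frac{V_k}{L_k^2}\le130
\qquad\text{and}\qquad
\sum_{k\ge1}\frac{k\,E_k^2}{L_k^2}\le1040 .
$$

Thus the ratios $kE_k/L_k$, previously known to be bounded, are square-summable along powers of two. Our main result shows that this is the only constraint, after a polynomial number of steps.

**Theorem 1.3.** *There is a universal constant $B$ with the following property. Let $\ell,k_{\max}\ge1$ be integers and $R\ge0$. Let $(\varepsilon_k)$ be nonnegative and non-increasing, with $\sum_{k\ge1}k\varepsilon_k^2/L_k^2\le1$. Then there is a finite problem of type $(\ell,R)$, with at most $(\ell+1)k_{\max}+2$ columns, such that*
$$
E_k\ge10^{-7}\,\varepsilon_k\qquad\text{whenever}\quad B(\ell+R)^9\le k\le k_{\max}.
$$

At type $(1,0)$, the lower bound needs neither large costs, nor uneven marginals, nor a large diameter.

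**Theorem 1.4.** *There is a universal $c>0$ with the following property. Let $(\varepsilon_k)$ and $k_{\max}$ be as in Theorem 1.3, with $(\ell,R)=(1,0)$. Then there are an integer $d$ and a square zero-one matrix*
$$
K=\begin{pmatrix}G_0&G_{01}\\0&G_1\end{pmatrix}
$$
*such that, for uniform marginals, $E_k\ge c\,\varepsilon_k$ for all $1\le k\le k_{\max}$. The blocks $G_0,G_1$ are biadjacency matrices of connected $d$-regular bipartite graphs of diameter at most $3$. The block $G_{01}$ is nonzero and has at most $d$ ones in each row and column.*

In the parameters of [Wan26b], these matrices have constant cost on the admissible pairs, $\ell=1$ and $\mathrm{diam}(\mathcal S)\le3$. Taking $\varepsilon$ constant up to time $k$ and zero afterwards shows that their worst error at time $k$ has order $\log k/k$. The matrix depends on the horizon, as it must by [Wan26b]. On countable spaces a single problem serves for all horizons.

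**Theorem 1.5 (integral test).** *For a positive non-increasing sequence $(\varepsilon_k)$, the following are equivalent.*

1. *$\sum_{k\ge2}k\varepsilon_k^2/\log^2k<\infty$.*
2. *Some finite or countable problem of some type $(\ell,R)$ has $E_k\ge\varepsilon_k$ for all large $k$.*
3. *Some countable problem of type $(1,0)$ has $E_k\ge\varepsilon_k$ for all large $k$.*

*The same equivalence holds with $V_k$ in place of $E_k$ and the series $\sum_{k\ge2}\varepsilon_k/\log^2k$ in (1).*

The test has two different critical rates, depending on whether the error is to be large infinitely often or at all late times.

**Corollary 1.6.** *Consider finite or countable problems that have a type.*

- *(a) Each has $E_k=o(\log k/k)$. Moreover, for each $\delta>0$, the set of $k$ with $E_k\ge\delta\sqrt{\log k}/k$ has logarithmic density zero.*
- *(b) For every positive sequence $\delta_k\to0$, one of them has $E_k\ge\delta_k\log k/k$ infinitely often.*
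- *(c) One of them has $E_k\ge\dfrac{\sqrt{\log k}}{k\,(\log\log k)^\beta}$ for all large $k$ if and only if $\beta>1/2$.*

The closest result of this kind that we know is due to Siegel and Wojtowytsch [SW23]. For convex gradient flows in Hilbert space *with* a minimizer, they show that integrability in time is the exact constraint on the objective gap. Their examples are quadratics with a mode at every time scale, an idea we also use. Without a minimizer, they show that convergence can be arbitrarily slow. Our problems have no dual minimizer when $W\neq0$, but bounded depth still yields an exact law.

Two further ideas are needed. The upper bound compares each dual iterate with *half an average of the future iterates*. In the lower bound, the vanishing entries of $\pi^k$ drive the slow modes to an amplitude proportional to $\ell\log k$, even when these modes start at equilibrium.

Section 2 collects preliminaries. Section 3 proves the results above, except for Theorem 1.4, whose proof is in Appendix A. Section 4 concludes.

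## 2 Preliminaries

### 2.1 Dual iterates

Fix a problem of type $(\ell,R)$ and let $A=\pi^*+W$. For vectors indexed by $J$, write $\langle u,v\rangle=\sum_j\nu_ju_jv_j$ and $\|u\|^2=\langle u,u\rangle$. For bounded $u$, define
$$
a[u]_i=-\log\sum_j\frac{A_{ij}}{\mu_i}e^{u_j},\qquad
\pi[u]_{ij}=A_{ij}e^{a[u]_i+u_j},\qquad
\rho[u]=\frac{Y_\sharp\pi[u]}{\nu},
$$
and
$$
(\mathcal Tu)_j=u_j-\log\rho[u]_j=-\log\sum_i\frac{A_{ij}}{\nu_j}e^{a[u]_i}.
$$
Since $\mu\le X_\sharp A\le2\mu$ and $\nu\le Y_\sharp A\le2\nu$, we have $\|a[u]\|_\infty\le\|u\|_\infty+\log2$, and $\mathcal Tu$ is bounded. This justifies the rearrangements of sums below in the countable case. The map $\mathcal T$ preserves order and commutes with adding constants, so it is nonexpansive for $\|\cdot\|_\infty$.

Set $u_1=-g^*$, $u_{t+1}=\mathcal Tu_t$ and $\rho_t=\rho[u_t]$. Then
$$
\pi^{2t-1}=\pi[u_t],\qquad E_{2t-1}=\langle|\rho_t-1|,1\rangle ,
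$$
and the update can be written
$$
u_{t+1}=u_t-(\rho_t-1)+\xi_t,\qquad \xi_t=\rho_t-1-\log\rho_t\ge0. \tag{2.1}
$$

### 2.2 Optimality metrics

Let $\phi(x)=e^x-1-x$. As in [Wan26b], we split the dual gap into its parts on and off the optimal support:
$$
\Phi(a,u)=\sum_{ij}\pi^*_{ij}\,\phi(a_i+u_j),\qquad
\Gamma(a,u)=\sum_{ij}W_{ij}\,e^{a_i+u_j}.
$$
Both are nonnegative, $\Phi(0,0)=0$ and $\Gamma(0,0)\le1$. Their sum is minimized over $a$ at $a[u]$, and
$$
F(u):=\min_a(\Phi+\Gamma)(a,u)
=\sum_i\mu_i\log\sum_j\frac{A_{ij}}{\mu_i}e^{u_j}-\langle u,1\rangle
=H(\pi^*|\pi[u]). \tag{2.2}
$$
Jensen's inequality in each row gives
$$
F(z)\ge F(u)+\langle\rho[u]-1,\,z-u\rangle. \tag{2.3}
$$
Write $F_t=F(u_t)=V_{2t-1}$ and $\gamma_t=\langle\xi_t,1\rangle$. By (2.2), $F_1\le\log2+2R\le2L_1$.

The next lemma is standard [ANR17, GN25].

**Lemma 2.1.** *The sequences $(E_k)_{k\ge1}$ and $(V_k)_{k\ge1}$ are non-increasing. Moreover $kE_k^2\le4V_{\lceil k/2\rceil}$ and $\sum_t\gamma_t\le F_1$.*

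*Proof.* For $k\ge1$, one marginal of $\pi^k$ is exact and $\|\pi^{k+1}-\pi^k\|_1=E_k$. The error $E_{k+1}$ is the change in that marginal, so $E_{k+1}\le E_k$.

The update rule and Pinsker's inequality give
$$
V_k-V_{k+1}=H(\mu|X_\sharp\pi^k)+H(\nu|Y_\sharp\pi^k)\ge E_k^2/2 .
$$
Summing from $\lceil k/2\rceil$ to $k$ bounds $kE_k^2$. Finally $\gamma_t=H(\nu|Y_\sharp\pi^{2t-1})\le F_t-F_{t+1}$. ∎

Define $h_j=\ell/2-p(j)$ and $h'_i=p(i)-\ell/2$. Then $h_i'+h_j$ vanishes on the support of $\pi^*$ and is at most $-1$ on that of $W$. Hence, for $\theta\ge0$,
$$
\Phi(a+\theta h',u+\theta h)=\Phi(a,u),\qquad
\Gamma(a+\theta h',u+\theta h)\le e^{-\theta}\,\Gamma(a,u). \tag{2.4}
$$

### 2.3 Types and direct sums

We use the DM decomposition in the following form ([ALOW17, Lemma C.3]; see also [Wan26b, Section 3.1]). The rows and columns of a finite asymptotically scalable problem split into components $I_b\sqcup J_b$. Each block $K|_{I_b\times J_b}$ has a diagonal scaling with the prescribed marginals, and these scaled blocks form the optimal plan. The directed graph with an arc $b\to b'$ whenever $b\ne b'$ and $K|_{I_b\times J_{b'}}\ne0$ is acyclic.

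**Lemma 2.2.** *If all paths in this graph have length at most $\ell$, where $\ell\ge1$, then the problem has type $(\ell,R)$ for some finite $R$.*

*Proof.* Let the level of a component be the length of the longest path ending at it. The logarithms $(f,g)$ of the block scaling factors give $e^{f_i+g_j}K_{ij}=\pi^*_{ij}+W^0_{ij}$, with the required supports. Choose $\theta\ge0$ with $X_\sharp W^0\le e^\theta\mu$ and $Y_\sharp W^0\le e^\theta\nu$. Then $(f+\theta h',g+\theta h)$ satisfies Definition 1.1 with $R=\|g\|_\infty+\ell\theta/2$. ∎

Given finitely or countably many problems of type $(\ell,R)$ and positive weights $\lambda_i$ summing to one, we can form their *direct sum*. Normalize each kernel to have mass one, multiply the $i$-th kernel and its marginals by $\lambda_i$, and arrange the results block-diagonally. The direct sum has type $(\ell,R)$. The algorithm acts separately on its summands, so
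$$
E_k=\sum_i\lambda_iE_k^{(i)}\qquad(k\ge1). \tag{2.5}
$$

We will also use the classical example $K=\frac12\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ with uniform marginals. It has type $(1,0)$, and hence every type. By induction $2\pi^k_{12}=1/(k+1)$ for $k\ge1$, so
$$
E_k=1/(k+1). \tag{2.6}
$$

## 3 Main results

Section 3.1 proves the upper bound. Section 3.2 constructs the hard problems and Section 3.3 analyzes them. Section 3.4 deduces Theorems 1.3 and 1.5 and Corollary 1.6.

### 3.1 The summability bound

We first show that $(u_t)$ behaves like gradient descent on $F$ in $L^2(\nu)$, up to errors controlled by $\gamma_t$. Part (c) below is the estimate of [Wan26a] in our notation. Comparing with a point at logarithmic distance along a direction of recession is the method used there, and in [JT18] for logistic regression.

**Lemma 3.1.** *For all $t\ge1$:*

- *(a) $\|u_t\|_\infty\le L_t$ and $\|u_{t+1}\|_\infty\le L_t$;*
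- *(b) for every bounded $z$,*
$$
2F_t\le2F(z)+\|u_t-z\|^2-\|u_{t+1}-z\|^2+(6L_t+2\|z\|_\infty)\gamma_t;
$$
- *(c) $F_t\le9L_t^2/t$.*

*Proof.* (a) Fix an integer $T\ge1$ and let $z=h\log T$. Then $\pi[z]_{ij}=(\pi^*_{ij}+W'_{ij})/(1+\delta_i)$, where $0\le W'\le W/T$ and $0\le\delta_i\le1/T$. Thus $(1+1/T)^{-1}\le\rho[z]\le1+1/T$, and $\|\mathcal Tz-z\|_\infty\le1/T$. By nonexpansiveness, for $t\le T+1$,
$$
\|u_t-z\|_\infty\le\|u_1-z\|_\infty+1\le R+\tfrac\ell2\log T+1 .
$$
Adding $\|z\|_\infty\le\frac\ell2\log T$ gives $\|u_t\|_\infty\le L_T$.

(b) By (2.1),
$$
\|u_{t+1}-z\|^2-\|u_t-z\|^2
=2\langle\rho_t-1,z-u_t\rangle+2\langle\xi_t,u_t-z\rangle+\|\log\rho_t\|^2 .
$$
The first term is at most $2F(z)-2F_t$ by (2.3). The second is at most $2(L_t+\|z\|_\infty)\gamma_t$.

For the third we use $x^2\le(2+|x|)\phi(x)$. This is clear for $x\ge0$. For $x=-y<0$ it reads $(2+y)e^{-y}-2+y\ge0$, which follows by differentiating. Since $\xi_t=\phi(\log\rho_t)$, and $\|\log\rho_t\|_\infty\le2L_t$ by (a), the third term is at most $4L_t\gamma_t$.

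(c) For $z=h\log T$, (2.4) gives $F(z)\le1/T$. Also $\|z\|_\infty\le L_T/2$ and $\|u_1-z\|\le L_T$. Summing (b) over $t\le T$ yields $2TF_T\le2+L_T^2+7L_TF_1\le17L_T^2$. ∎

*Proof of Theorem 1.2.* Put
$$
s_t=L_t/\ell=s_1+\log t,\qquad w_t=s_t^{-2},\qquad \delta_t=w_t-w_{t+1}.
$$
Note that $1\le s_t\le s_{t+1}\le2s_t$. For each $t$, the numbers $\omega_{t,m}=\delta_m/w_t$, $m\ge t$, sum to one. Writing $\delta_m=\int_{s_m}^{s_{m+1}}2s^{-3}\,ds$ gives
$$
2s_t\le\sum_{m\ge t}\omega_{t,m}\,s_{m+1}\le4s_t. \tag{3.1}
$$

*Step 1: the comparison points.* Define
$$
\hat u_m=u_m+2(\log s_m)\,h,\qquad \hat a_m=a[u_m]+2(\log s_m)\,h' .
$$
Then $\|\hat u_m\|_\infty\le2L_m$ and $\|\hat a_m\|_\infty\le3L_m$. By (2.4) and Lemma 3.1(c),
$$
\Phi(\hat a_m,\hat u_m)\le F_m,\qquad \Gamma(\hat a_m,\hat u_m)\le F_m/s_m^2\le9\ell^2/m .
$$
Let
$$
(b_t,z_t)=\frac12\sum_{m\ge t}\omega_{t,m}\,(\hat a_{m+1},\hat u_{m+1}).
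$$
By (3.1) the series converges in the supremum norm, and $\|z_t\|_\infty\le4L_t$.

We view $(b_t,z_t)$ as a convex combination that gives weight $1/2$ to $(0,0)$. Convexity of $\Phi$ and monotonicity of $F_m$ give $\Phi(b_t,z_t)\le F_t/2$. By (3.1), $\sum_m\omega_{t,m}\log(m+1)\ge2s_t-s_1\ge2\log t$. So Hölder's inequality gives
$$
\Gamma(b_t,z_t)\le\Gamma(0,0)^{1/2}\prod_{m\ge t}\Big(\frac{9\ell^2}{m+1}\Big)^{\omega_{t,m}/2}\le\frac{3\ell}{t}.
$$
Hence $2F(z_t)\le F_t+6\ell/t$, and Lemma 3.1(b) yields
$$
F_t\le\frac{6\ell}t+14L_t\gamma_t+\|u_t-z_t\|^2-\|u_{t+1}-z_t\|^2. \tag{3.2}
$$

*Step 2: telescoping.* Let $\Lambda_t=w_t\big(\|u_t\|^2-2\langle z_t,u_t\rangle\big)$, so that $|\Lambda_t|\le9\ell^2$. The definition of $z_t$ gives $2w_tz_t-2w_{t+1}z_{t+1}=\delta_t\hat u_{t+1}$. Therefore
$$
w_t\big(\|u_t-z_t\|^2-\|u_{t+1}-z_t\|^2\big)
=\Lambda_t-\Lambda_{t+1}+\delta_t\,\langle\hat u_{t+1}-u_{t+1},\,u_{t+1}\rangle .
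$$
The last term is at most $\ell^2\delta_ts_{t+1}\log s_{t+1}$, and
$$
\sum_t\delta_t\,s_{t+1}\log s_{t+1}\le\int_1^\infty4s^{-2}\log(2s)\,ds\le7 .
$$
Multiply (3.2) by $w_t/\ell^2=L_t^{-2}$ and sum over $t$. We have $\sum_t1/(ts_t^2)\le2$ and $\sum_t\gamma_t/L_t\le F_1/L_1\le2$. Hence
$$
\sum_{t\ge1}\frac{F_t}{L_t^2}\le12+28+18+7=65 .
$$
Since $V_{2t}\le V_{2t-1}=F_t$ and $L_k$ increases, $\sum_kV_k/L_k^2\le130$. Lemma 2.1 then gives $\sum_kkE_k^2/L_k^2\le8\cdot130$. ∎

### 3.2 Construction of the hard problems

The lower bound rests on the next proposition, which prescribes the error at each dyadic time separately. Put $\eta=10^{-3}$.

**Proposition 3.2.** *Let $\ell\ge1$ and $R\ge0$. Let $N$ be a finite set of positive integers such that*
$$
L_{2^n}^4\le10^{-3}\,2^{n/2}\qquad\text{for all }n\in N. \tag{3.3}
$$
*Let $\alpha_n\ge0$ satisfy $\sum_{n\in N}\alpha_n^2\le\eta^2$. Then there is a finite problem of type $(\ell,R)$, with $(\ell+1)2^{|N|}$ columns, such that*
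$$
E_{2^{n+1}-1}\ge2^{-n}\Big(\frac{\alpha_nL_{2^n}}{120}-5\Big)\qquad\text{for all }n\in N .
$$

Each level will be a discrete cube whose $n$-th coordinate relaxes in time $2^n$. The measure on the cube is tilted slightly from one level to the next, so that mass passing between levels drives every coordinate. Square-summability of the tilts keeps the product measures close to each other, as in Kakutani's theorem [Kak48].

**Columns.** For $0\le p\le\ell$, let $P_p$ be the product probability measure on $\Omega=\{-1,1\}^N$ under which $x_n$ has mean $m_{p,n}=\alpha_np/\ell$. The columns are the pairs $(x,p)$, with level $p$ and mass
$$
\nu(x,p)=P_p(x)/(\ell+1).
$$
An *$n$-edge* $e$ is a pair of columns $e^+,e^-$ of the same level $p$ that differ only in coordinate $n$, with $x_n=\pm1$ at $e^\pm$. Write $\nabla_eu=u(e^+)-u(e^-)$ and
$$
\kappa_e=\frac{\nu(e^+)\nu(e^-)}{\nu(e^+)+\nu(e^-)}=\frac{1-m_{p,n}^2}{4}\big(\nu(e^+)+\nu(e^-)\big).
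$$
Then $\kappa_e\le\nu(e^\pm)$, and the sum of $\kappa_e$ over all $n$-edges is at most $1/4$.

**Edge rows.** Let $\sigma(r)=1/(1+e^{-r})$ and $M_n=\lceil2L_{2^n}\rceil$. For each $n$-edge $e$ and each integer $r$ with $|r|\le M_n$, create a row at the level of $e$. It has mass $2^{-n}\kappa_e$ and two nonzero entries,
$$
\pi^*_{(e,r),\,e^\pm}=2^{-n}\kappa_e\,\sigma(\pm r).
$$
Let $\beta=\sum_{n\in N}2^{-n}(2M_n+1)$. By (3.3),
$$
(1+R)\beta\le7\sum_{n\in N}2^{-n}L_{2^n}^2\le1 .
$$
The edge rows have total mass at most $\beta/4$. They place mass at most $\beta\nu_j/2\le\nu_j/2$ in column $j$.

**Vertex rows.** For each column $j=(x,p)$, create one more row at level $p$, also denoted $j$. Its only entry in $\pi^*$ is $\pi^*_{jj}=\mu_j$, chosen so that column $j$ of $\pi^*$ sums to $\nu_j$. Thus $\mu_j\ge\nu_j/2$. For $p<\ell$, put
$$
W_{(x,p),(x,p+1)}=\frac{q_p(x)}{2(\ell+1)},\qquad q_p=\min(P_p,P_{p+1}).
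$$
All other entries of $W$ are zero. Then $X_\sharp W\le\mu$ and $Y_\sharp W\le\nu$, and $W$ has total mass at most $1/2$.

**The kernel.** Let $\Theta(x)$ be the point of $[-1,1]$ nearest to $\sum_n\alpha_nx_n$. Put
$$
u_1(x,p)=R\,\Theta(x),\qquad K_{ij}=(\pi^*_{ij}+W_{ij})\,e^{u_1(j)} .
$$
This problem has type $(\ell,R)$, with $f^*=0$ and $g^*=-u_1$.

### 3.3 Analysis of the hard problems

We first control the second-order terms in (2.1).

**Lemma 3.3.** *For this problem, $\sum_t\gamma_t\le F_1\le1$.*

*Proof.* By (2.2), $F_1$ is the sum over all rows $i$ of
$$
\mu_i\log\sum_j\frac{A_{ij}}{\mu_i}e^{u_1(j)}-\sum_j\pi^*_{ij}u_1(j).
$$
An edge row contributes at most $2R\mu_i$, for a total of at most $R\beta/2\le1/2$. Since $u_1$ does not depend on the level, a vertex row contributes $\mu_i\log(1+(X_\sharp W)_i/\mu_i)\le(X_\sharp W)_i$. These terms also total at most $1/2$. ∎

In $\pi[u]$, the row $(e,r)$ sends the fraction $\sigma(r+\nabla_eu)$ of its mass to $e^+$. Compared with $\pi^*$, the rows of an $n$-edge $e$ therefore move the mass $2^{-n}\kappa_e\,\varphi_n(\nabla_eu)$ from $e^-$ to $e^+$, where
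$$
\varphi_n(s)=\sum_{|r|\le M_n}\big(\sigma(r+s)-\sigma(r)\big).
$$
Using many rows for each edge makes this response almost linear.

**Lemma 3.4.** *If $|s|\le M_n$, then $|\varphi_n(s)-s|\le2$.*

*Proof.* For an integer $0\le s\le M_n$, cancellation and the identity $\sigma(r)=1-\sigma(-r)$ give
$$
\varphi_n(s)=s-\sum_{r=M_n-s+1}^{M_n+s}\sigma(-r)\in[s-1,s],
$$
because $\sum_{r\ge1}e^{-r}<1$. The general case follows since $\varphi_n$ is odd and increasing. ∎

Let $y_t(x,p)$ be the entry of $\pi[u_t]$ in vertex row $(x,p)$ and column $(x,p+1)$. The total mass off the optimal support is
$$
\Gamma_t=\sum_{x,\,p<\ell}y_t(x,p)=\Gamma(a[u_t],u_t)\le F_t .
$$
The matrices $\pi[u_t]$ and $\pi^*$ have the same row sums. Summing their difference row by row against any vector $\chi$ gives
$$
\begin{aligned}
\langle\rho_t-1,\chi\rangle
={}&\sum_{n\in N}2^{-n}\sum_{n\text{-edges }e}\kappa_e\,\varphi_n(\nabla_eu_t)\,\nabla_e\chi\\
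&+\sum_{x,\,p<\ell}y_t(x,p)\big(\chi(x,p+1)-\chi(x,p)\big).
\end{aligned}\tag{3.4}
$$

For the rest of this subsection, fix $n\in N$ and write $T=2^n$ and $L=L_T$. By (3.3), $T\ge10^6$ and $\ell L^3\le10^{-3}\sqrt T$.

The next lemma shows that the off-support mass, although small at time $T$, has a large sum up to that time.

**Lemma 3.5.** *We have*
$$
\frac1\ell\sum_{t<T}\Gamma_t\ge\frac{\ell(1+\log T)}{36}-\eta L-\frac12 .
$$

*Proof.* Let $v=u_T-u_1$, so that $\|v\|_\infty\le2L$. By (3.4), $\langle\rho_t-1,h\rangle=-\Gamma_t$. Then (2.1) and Lemma 3.3 give
$$
\langle v,h\rangle\le\sum_{t<T}\Gamma_t+\ell/2. \tag{3.5}
$$
To bound the left side from below, we show that consecutive levels have moved apart.

Fix $p<\ell$ and let
$$
d(x)=v(x,p)-v(x,p+1)=u_T(x,p)-u_T(x,p+1)\ge-2L .
$$
Each entry of $W$ is at most the mass of its row, so
$$
y_T(x,p)\ge\frac{q_p(x)}{2(\ell+1)\,(1+e^{d(x)})}.
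$$
By Lemma 3.1(c), $\Gamma_T\le9L^2/T$. Hence
$$
q_p\big(\{d<\tfrac12\log T\}\big)\le2(\ell+1)(1+\sqrt T)\,\frac{9L^2}T\le\frac{72\,\ell L^2}{\sqrt T}\le\frac1{12L}.
$$

Next, bound the relative entropy in each coordinate by the $\chi^2$-divergence:
$$
H(P_p|P_{p+1})\le\sum_{i\in N}\frac{(\alpha_i/\ell)^2}{1-m_{p+1,i}^2}\le\frac{2\eta^2}{\ell^2}.
$$
By Pinsker's inequality, $\|P_p-P_{p+1}\|_1\le2\eta/\ell$. In particular $q_p$ has mass at least $1-\eta$. Since $T\ge10^6$, we obtain
$$
\sum_xq_p(x)d(x)\ge\Big(1-\eta-\frac1{12}\Big)\frac{\log T}2-\frac16\ge\frac{1+\log T}3 .
$$
Let $\bar v_p=\sum_xP_p(x)v(x,p)$. The measures $P_p-q_p$ and $P_{p+1}-q_p$ have combined mass $\|P_p-P_{p+1}\|_1$. Therefore
$$
\bar v_p-\bar v_{p+1}\ge\frac{1+\log T}3-\frac{4\eta L}\ell .
$$

Finally, summation by parts gives
$$
\langle v,h\rangle=\frac1{\ell+1}\sum_{p=0}^\ell\Big(\frac\ell2-p\Big)\bar v_p
=\sum_{p=0}^{\ell-1}\frac{(p+1)(\ell-p)}{2(\ell+1)}\,(\bar v_p-\bar v_{p+1}).
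$$
The coefficients on the right are positive and sum to $\ell(\ell+2)/12$, which lies in $[\ell^2/12,\ell^2/4]$. Thus $\langle v,h\rangle\ge\ell^2(1+\log T)/36-\eta\ell L$, and (3.5) completes the proof. ∎

*Proof of Proposition 3.2.* Let $\chi(x,p)=x_n-m_{p,n}$, so that $\|\chi\|_\infty\le2$. With sums over the $n$-edges, define the amplitude and the flux of coordinate $n$ by
$$
Z_t=\langle u_t,\chi\rangle=2\sum_e\kappa_e\nabla_eu_t,\qquad
Q_t=\frac2T\sum_e\kappa_e\,\varphi_n(\nabla_eu_t).
$$
The second formula for $Z_t$ holds because $\nu(e^\pm)\chi(e^\pm)=\pm2\kappa_e$.

For $t\le T$, Lemma 3.1(a) gives $|\nabla_eu_t|\le2L\le M_n$. So by Lemma 3.4,
$$
|TQ_t-Z_t|\le1. \tag{3.6}
$$
Apply (3.4) to $x_n$ and to $\chi$. Edges in the other directions contribute nothing, and we get
$$
\langle\rho_t-1,x_n\rangle=Q_t,\qquad
\langle\rho_t-1,\chi\rangle=Q_t-\frac{\alpha_n}\ell\,\Gamma_t .
$$
The first identity gives
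$$
E_{2T-1}\ge Q_T\ge(Z_T-1)/T. \tag{3.7}
$$
The second, together with (2.1) and (3.6), gives for $t<T$
$$
Z_{t+1}\ge\Big(1-\frac1T\Big)Z_t+\frac{\alpha_n}\ell\,\Gamma_t-\frac1T-2\gamma_t. \tag{3.8}
$$

It remains to bound $Z_1$. We always have $\nabla_e\Theta\ge0$, and $\nabla_e\Theta=2\alpha_n$ whenever $|\sum_{i\ne n}\alpha_ix_i|\le1/2$. Under each $P_p$ this sum has second moment at most $2\eta^2$, so that event has probability at least $1-8\eta^2$. Hence
$$
Z_1\ge(1-\eta^2)(1-8\eta^2)R\alpha_n\ge R\alpha_n/2 .
$$

Now iterate (3.8), using $(1-1/T)^{T-1}\ge1/3$ and Lemmas 3.3 and 3.5:
$$
Z_T\ge\frac13\Big(Z_1+\frac{\alpha_n}\ell\sum_{t<T}\Gamma_t\Big)-3
\ge\frac{\alpha_n}3\Big(\frac L{36}-\eta L-\frac12\Big)-3
\ge\frac{\alpha_nL}{120}-4 .
$$
The proposition follows from (3.7). ∎

### 3.4 Prescribed error curves and the integral test

*Proof of Theorem 1.3.* Let $\theta_n=2^n\varepsilon_{2^n}/L_{2^n}$ for $n\ge1$. By monotonicity,
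$$
\sum_{2^{n-1}<k\le2^n}\frac{k\varepsilon_k^2}{L_k^2}\ge\frac{\theta_n^2}4,
$$
so $\sum_n\theta_n^2\le4$. Let $N$ be the set of integers $1\le n\le\log_2k_{\max}$ that satisfy (3.3), and let $\alpha_n=\eta\theta_n/2$. Take the direct sum of the problem from Proposition 3.2, with weight $1/11$, and the example (2.6), with weight $10/11$.

Let $B(\ell+R)^9\le k\le k_{\max}$ and $n=\lfloor\log_2k\rfloor$. Since $L_T\le(\ell+R)(1+\log T)$, we have $n\in N$ provided $B$ is a large enough universal constant. Then (2.5) and monotonicity of the error give
$$
E_k\ge E_{2^{n+1}-1}
\ge\frac{2^{-n}}{11}\Big(\frac{\alpha_nL_{2^n}}{120}-5\Big)+\frac{10}{11}\,2^{-n-1}
=\frac{\eta\,\varepsilon_{2^n}}{2640}\ge10^{-7}\varepsilon_k .\qquad∎
$$

*Proof of Theorem 1.5.* Clearly (3) implies (2), and Theorem 1.2 shows that (2) implies (1).

Assume (1), and take $(\ell,R)=(1,0)$. Then $\varepsilon_k\to0$. By dominated convergence, there are integers $B\le k_1<k_2<\cdots$ such that
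$$
\sum_{k\ge1}\frac{k\,\varepsilon_{\max(k,k_i)}^2}{L_k^2}\le16^{-i}.
$$
Apply Theorem 1.3 to the sequence $4^i\varepsilon_{\max(k,k_i)}$ with horizon $k_{i+1}$. Form the direct sum of the resulting problems with weights $2^{-i}$, $i\ge1$. For $k_i\le k\le k_{i+1}$ its error is at least $10^{-7}2^i\varepsilon_k$. This proves (3).

For the statement about $V_k$, necessity again follows from Theorem 1.2. Conversely, suppose $\sum_k\varepsilon_k/\log^2k<\infty$. Apply the first part to the non-increasing sequence $2(\varepsilon_{\lceil k/2\rceil}/k)^{1/2}$. By Lemma 2.1, the resulting problem has $V_k\ge\frac k2E_{2k}^2\ge\varepsilon_k$ for large $k$. ∎

*Proof of Corollary 1.6.* (a) By Theorem 1.2 and monotonicity, $E_k^2\sum_{k/2\le j\le k}j/L_j^2\to0$. This gives $E_k=o(\log k/k)$.

Let $D$ be the set of $k\ge2$ with $E_k\ge\delta\sqrt{\log k}/k$. Theorem 1.2 gives $\sum_{k\in D}1/(k\log k)<\infty$. By Kronecker's lemma, $\sum_{k\in D,\,k\le m}1/k=o(\log m)$.

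(b) Choose $2\le k_1<k_2<\cdots$ with $\sum_i\delta_{k_i}^2<\infty$, and let
$$
\varepsilon_k=\sup\{\delta_{k_i}\log k_i/k_i:\ k_i\ge k\}.
$$
Since $\sum_{2\le k\le m}k/\log^2k=O(m^2/\log^2m)$, the series in Theorem 1.5(1) is $O(\sum_i\delta_{k_i}^2)$. So that theorem applies.

(c) The sequence is eventually decreasing, and the series in Theorem 1.5(1) has general term $1/\big(k\log k\,(\log\log k)^{2\beta}\big)$. ∎

## 4 Conclusion

The $O(1/k)$ theorem of [Wan26b] is sharp for a fixed finite problem. It has no version that is uniform over problems of a given depth and radius, even for zero-one matrices with two regular components. The uniform statement is the summability of $kE_k^2/L_k^2$. Beyond iteration $B(\ell+R)^9$, this statement is optimal up to a universal factor, jointly in $k$, $\ell$ and $R$.

We have not optimized the constants or the exponent $9$, and we do not bound the size of the matrices in Theorem 1.4. The countable examples are summable matrix scaling problems; we do not claim that their costs are bounded or that $H(\pi^*|\mu\otimes\nu)$ is finite. It remains open how the test changes if finiteness of this entropy is imposed, or if the diagonal blocks have a uniform spectral gap.

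## A Proof of Theorem 1.4

Start from the problem of type $(1,0)$ built in the proof of Theorem 1.3. Rescaling rows does not change $\pi^k$ for $k\ge1$, so we may take its kernel to be $A=\pi^*+W$.

The $2\times2$ summand gives $E_k\ge\frac{10}{11(k+1)}$ for every $k\ge1$. The hypothesis gives $\varepsilon_k\le\varepsilon_1\le1$. Together with Theorem 1.3, this shows that $E_k\ge2c\,\varepsilon_k$ for all $1\le k\le k_{\max}$, for a universal $c>0$.

*Step 1: rational data.* Regard $\mu$ and $\nu$ as the marginals of $\pi^*$. The positive numbers $E_1,\dots,E_{k_{\max}}$ depend continuously on $(\pi^*,W)$, because all row and column sums in the iteration are positive.

First decrease the nonzero entries of $W$ slightly, to positive rational values. The inequalities $X_\sharp W\le\mu$ and $Y_\sharp W\le\nu$ become strict. Then replace $\pi^*$ by a nearby rational probability matrix whose support is exactly $\{p(i)=p(j)\}$. If both changes are small enough, those inequalities persist and $E_k\ge c\,\varepsilon_k$ for $1\le k\le k_{\max}$.

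*Step 2: the zero-one matrix.* Make the following choices.

- Choose an integer $D\ge1$ such that all $D\mu_i$ and $D\nu_j$ are integers.
- Choose a rational $\lambda>0$ such that $r_{ij}=\lambda A_{ij}/(\mu_i\nu_j)\le1$ for all $i,j$.
- Choose an integer $q\ge1$ such that each $q^2r_{ij}$ is an integer, and is at least $2q$ when it is nonzero.
- In the group $\mathbb Z/q^2\mathbb Z$, choose sets $U_{ij}$ of size $q^2r_{ij}$. Require each nonempty one to contain $U=\{0,\dots,q-1\}\cup\{0,q,\dots,(q-1)q\}$.

The rows of $K$ are the triples $(i,a,s)$ with $1\le a\le D\mu_i$ and $s\in\mathbb Z/q^2\mathbb Z$. Its columns are the triples $(j,b,s')$ with $1\le b\le D\nu_j$ and $s'\in\mathbb Z/q^2\mathbb Z$. The entry is $1$ if $s'-s\in U_{ij}$, and $0$ otherwise. This is a square matrix of order $Dq^2$.

Let $d=\lambda Dq^2$. Each row above $i$ has $dA_{ij}/\mu_i$ ones in the columns above $j$. Each column above $j$ has $dA_{ij}/\nu_j$ ones in the rows above $i$. Summing over $j$ or $i$ shows that the two diagonal blocks are $d$-regular, and that the off-diagonal block has at most $d$ ones in each row and column. That block is nonzero because $W\ne0$.

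The difference set $U-U$ is the whole group. So any two rows of the same level have a common neighbor in that level, and the same holds for columns. The diagonal blocks are therefore connected, with diameter at most $3$.

*Step 3: the iterates.* The number of ones above $(i,j)$ is proportional to $A_{ij}$. They are spread evenly over the rows above $i$ and over the columns above $j$. By induction, the $k$-th iterate for $K$ with uniform marginals distributes the mass $\pi^k_{ij}$ equally among these ones.

Indeed, under this hypothesis a row above $i$ has sum $(X_\sharp\pi^k)_i/(Dq^2\mu_i)$ and target $1/(Dq^2)$. It is therefore rescaled by the same factor as row $i$ of $\pi^k$. The same holds for columns. Adding up the marginal errors above each $i$ and each $j$ shows that the two problems have the same $E_k$. ∎
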